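# The Price of Convexity in Learning Partially Observed Systems behind a Defense Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defense filter confines attacks on a partially observed linear system to prescribed channels. For full-rank filters that are separable of order $s$, Kim and Lavaei bound the relative error of a constrained $\ell_2$-norm estimator by order $(\rho/(1-p))^s$, where $\rho$ is the contraction factor and $p<0.5$ is the attack probability. This bound decays only if $p<1-\rho$. Under the same assumptions and after a polynomial burn-in, we show that the worst-case error of this estimator from $T$ samples is

$$(\rho^s+1/T)^{\gamma},\qquad \gamma=\frac{\log\rho}{\log\rho+\log(1-p)}\in(0,1).$$

Thus the condition $p<1-\rho$ is unnecessary, but the error has a floor $\rho^{\gamma s}$. No coercive convex loss of polynomial growth, applied to the same residual, lowers this floor. In contrast, a polynomial-time estimator that is given prior norm bounds recovers the entire Markov parameter matrix to accuracy $\rho^s$ from $(1-p)^{-s}$ samples, and every estimator needs that many. All rates are up to factors polynomial in $s$, the dimensions and $\log T$. The lower bounds hold for large $s$ and use $s$ attack channels.

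## 1. Introduction

Under independent zero-mean noise, least squares learns the Markov parameters of a partially observed linear system at rate $1/\sqrt T$ (Sarkar et al., 2021; Oymak and Ozay, 2022). Adversarial attacks are harder to handle, because one attack corrupts many later observations. Unconstrained $\ell_1$- and $\ell_2$-norm estimators are known to reach error $\mathcal O(\rho^s)$ when $p<1/(2s)$ (Kim and Lavaei, 2025a,b), so their guarantees improve only as attacks become rare.

Kim and Lavaei (2026a) use a *defense filter* to allow a constant attack probability. They estimate a linear transformation of the Markov parameter matrix with relative error of order $(\rho/(1-p))^s$, from roughly $\rho^{-2s}+(1-p)^{-s}$ samples. They also propose discarding data with large residuals, and leave the choice of threshold open. To our knowledge, theirs is the best published guarantee in this model.

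Three earlier lower bounds are related.

- Chen et al. (2021) show that convex losses are suboptimal for contaminated regression with freely chosen covariates. Here the inputs are Gaussian, and the other regressors must be generated by a stable system.
- Kim and Lavaei (2026b) prove that convex estimators are inconsistent for fully observed systems under simultaneous noise and attacks, without giving a rate.
- Kim et al. (2026) prove an information-theoretic bound using a nonlinear system and attacks whose size grows with $T$.

In this paper, we determine how far the defense-filter guarantee can be improved. Up to polynomial factors, our contributions are as follows:

- The constrained $\ell_2$-norm estimator has worst-case relative error $(\rho^s+1/T)^\gamma$ for every $0<p<0.5$ and $0<\rho<1$, after a polynomial burn-in (Theorems 1 and 2).
- The floor $\rho^{\gamma s}$ persists as $T\to\infty$ for every coercive convex loss of the residual with polynomial growth. One instance defeats all norms, their powers and the Huber loss (Theorem 3).
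- Given prior norm bounds, a recursive attack detector with an explicit threshold yields error $\rho^s$ for the untransformed matrix from $(1-p)^{-s}$ samples. This sample size is necessary (Theorems 4 and 5).

Our examples are linear, have $s$ attack channels with $s$ large, and use attacks whose sub-Gaussian norm does not depend on $s$ or $T$. We do not claim tightness for a fixed number of channels.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{\psi_2}=\inf\{a>0:\mathbb E\exp(X^2/a^2)\le2\}$. The first coordinate vector is $\mathbf e_1$. The letter $c$ denotes a sufficiently large absolute constant. We write $q=1-p$ and $\mu=1-2p$, so that

$$\rho=(\rho q)^\gamma,\qquad q=(\rho q)^{1-\gamma}.$$

**Outline.** Section 2 gives the model, and Section 3 proves the theorems. Section 4 evaluates the exponents, and Section 5 concludes. The lemmas are proved in the appendices.

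## 2. Problem Formulation

Following Kim and Lavaei (2026a), consider

$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, attack $w_t\in\mathbb R^e$ and observation $y_t\in\mathbb R^r$. The matrix $C$ and the filter $E$ are known. Fix $0<p<0.5$, $0<\rho<1$ and integers $1\le s\le k-1$.

**Assumption 1 (Stability and sub-Gaussianity).** We have $\|A^t\|\le\psi\rho^t$ for all $t\ge0$. Each coordinate of $x_0$, and each coordinate of $w_t$ conditioned on $x_0,\dots,x_t$, has $\psi_2$-norm at most $\eta$.

**Assumption 2 (Inputs and attacks).** The inputs $u_t\sim\mathcal N(0,\sigma^2I_m)$, the indicators $\xi_t\sim\mathrm{Bernoulli}(p)$, the initial state and the adversary's private randomness are mutually independent. If $\xi_t=0$, then $w_t=0$. Otherwise, the adversary chooses $w_t$ using $x_0,\dots,x_t$ and its private randomness.

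**Assumption 3 (Full rank and separability of order $s$).** We have $\operatorname{rank}(CE)=e$ and

$$\operatorname{Im}(CE)\cap\operatorname{Im}([CAE\ \cdots\ CA^{s-1}E])=\{0\}.$$

Let $\theta$ be the minimal principal angle between these subspaces. By Lemmas 2 and 4 of Kim and Lavaei (2026a), there is a matrix $H^*$ with

$$H^*CE=I_e,\qquad H^*CA^jE=0\quad(1\le j<s),\qquad \|H^*\|\le\frac1{\sigma_{\min}(CE)\sin\theta}.$$

In particular, $\|H^*\|\le\|H\|/\sin\theta$ whenever $HCE=I_e$.

The Markov parameter matrix is $G^*=[D\ CB\ \cdots\ CA^{k-2}B]$. Let $U_t$ stack $u_t,\dots,u_{t-k+1}$, and let $\mathcal T=\{k-1,\dots,T+k-2\}$. For a loss $\Phi:\mathbb R^e\to\mathbb R$, consider

$$\min_{H,J}\ \sum_{t\in\mathcal T}\Phi(Hy_t-JU_t)\quad\text{s.t.}\quad HCE=I_e.\tag{2}$$

The *constrained $\ell_2$-norm estimator* takes $\Phi=\|\cdot\|$. The relative error of a feasible pair is

$$\operatorname{err}(H,J)=\|HG^*-J\|_F/\|H\|.$$

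Given $\delta\in(0,1]$, define

$$\Gamma=3\psi^2\|C\|\,\frac{\eta\sqrt n+\eta\sqrt e\|E\|+\sigma\sqrt m\|B\|}{1-\rho},\qquad L=\sqrt{\log(32Tk/\delta)}.$$

For $0\le l\le k-1$, define also

$$\omega_t^{(l)}=y_t-G^*U_t-\sum_{j=1}^{l}CA^{j-1}Ew_{t-j},\qquad \bar\omega_t=\sum_{j=2}^{s}CA^{j-1}Ew_{t-j}.$$

Assumptions 1–3 are in force from now on.

**Lemma 1.** The Euclidean norms of $\omega_t^{(l)}$, and of any sum of distinct terms $CA^{j-1}Ew_{t-j}$ with $l<j<k$, have $\psi_2$-norm at most $\Gamma\rho^l$. With probability at least $1-\delta/4$, all $t\in\mathcal T$ satisfy

$$\|\omega_t^{(s)}\|\le L\Gamma\rho^s,\quad \|\omega_t^{(0)}\|\le L\Gamma,\quad \|\bar\omega_t\|\le L\Gamma,\quad \|U_t\|\le2L\sigma\sqrt{mk}.\tag{3}$$

Our lower bounds use only well-conditioned instances.

**Definition 1 (Regular instance).** A system and adversary satisfying Assumptions 1–3 are *regular* if:

- $m=\sigma=1$, $x_0=0$ and $D=0$;
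- $e\le s$, $r\le s+1$ and $n\le(s+1)^2$;
- $\|B\|,\|C\|,\|E\|,\|H^*\|\le2$, $\theta\ge\pi/4$, and $\psi,\eta\le c/\sqrt{1-\rho}$.

## 3. Theoretical Analysis and Main Results

### 3.1 Preliminary Bounds

Put $\varsigma_t=1-2\xi_{t-1}$. For every vector $\Delta$,

$$\|w_{t-1}+\Delta\|-\|w_{t-1}\|\ge\varsigma_t\|\Delta\|.\tag{4}$$

Call a sequence *predictable* if its term at time $t$ is determined by $x_0$, the inputs, the private randomness and $(\xi_j)_{j\le t-2}$.

**Lemma 2.** (a) Let $X_t\in[0,1]$ be predictable. With probability at least $1-\delta/4$, every initial partial sum of $\sum_{t\in\mathcal T}(\mu/2-\varsigma_t)X_t$ is at most $\mu^{-1}\log(4/\delta)$.

(b) Let $z_t$ be predictable and lie in a fixed space of dimension at most $d$. With probability at least $1-\delta/4$, if $\max_t\|z_t\|\le1$, then all matrices $\Theta$ simultaneously satisfy

$$\sum_{t\in\mathcal T}\varsigma_t\|\Theta z_t\|\ge\frac\mu2\sum_{t\in\mathcal T}\|\Theta z_t\|-\frac{c\,dL^2}{\mu}\|\Theta\|_F.$$

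The next lemma gives excitation on attack-free windows. For $t<0$, we set $u_t=0$ and $w_t=0$, and let $\xi_t$ be independent dummy indicators.

**Lemma 3.** Let $I\subseteq\{1,\dots,k\}$ have $l$ elements, and let $\mathcal C_I=\{t\in\mathcal T:\xi_{t-i}=0\text{ for all }i\in I\}$. Suppose that $q^lT\ge ck(mk+L^2)$. With probability at least $1-\delta/4$, every matrix $K$ satisfies

$$\|KU_t\|\ge\sigma\|K\|_F/4$$

for at least $q^lT/12$ times $t\in\mathcal C_I$.

We write $\mathcal C_l$ when $I=\{1,\dots,l\}$.

### 3.2 Finite-Sample Guarantee for Every $p<0.5$

Kim and Lavaei (2026a) draw excitation from clean windows of length about $s$. We use shorter windows, which are much more frequent, and control the older attacks through stability.

**Theorem 1.** Let $N=c(es+mk)^2L^3/\mu^2$ and suppose that $T\ge N$. With probability at least $1-\delta$, every solution of the constrained $\ell_2$-norm estimator satisfies

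$$\operatorname{err}(\hat H,\hat J)\le\frac{c\,\Gamma\sqrt{\log(2/\delta)}}{\sigma\mu\sin\theta}\Big(\rho^s+\frac NT\Big)^{\gamma}.$$

*Proof.* Put $\hat K=\hat HG^*-\hat J$, $h=\|\hat H\|+\|H^*\|$, $\Gamma'=\Gamma\sqrt{\log(400/\delta)}$ and $\varepsilon=\rho^s+N/T\le2$. Let $l$ be the least nonnegative integer with $(\rho q)^l\le\varepsilon$. Then

$$l\le s,\qquad \rho^l\le\varepsilon^\gamma,\qquad q^l\ge\varepsilon^{1-\gamma}/2,\qquad q^lT\ge N/2.\tag{5}$$

For $l\ge1$, the last two bounds follow from $(\rho q)^{l-1}>\varepsilon$ and $q>1/2$. For $l=0$, they follow from $\varepsilon\le2$ and $T\ge N$.

By Lemma 1 and the triangle inequality for the $\psi_2$-norm, $\sum_t\|\omega_t^{(s)}\|\le T\Gamma'\rho^s$ except with probability $\delta/200$.

For $t\in\mathcal C_l$, only lags above $l$ contribute to $\bar\omega_t$. The contribution of those lags is independent of the event $t\in\mathcal C_l$. Hence the expected number of $t\in\mathcal C_l$ with $\|\bar\omega_t\|>\Gamma'\rho^l$ is at most $q^lT\delta/200$. By Markov's inequality, this number exceeds $q^lT/24$ with probability at most $0.12\delta$. We work outside these two failure events, and on the events of Lemmas 1, 2(b) and 3.

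Let $\Delta_t=\hat H\bar\omega_t+\hat KU_t$. The residual of $(\hat H,\hat J)$ is $w_{t-1}+\Delta_t+\hat H\omega_t^{(s)}$. That of $(H^*,H^*G^*)$ is $w_{t-1}+H^*\omega_t^{(s)}$. Optimality and (4) give

$$\sum_t\varsigma_t\|\Delta_t\|\le hT\Gamma'\rho^s.$$

Apply Lemma 2(b) to the predictable vectors

$$z_t=\Big(\frac{\bar\omega_t}{2L\Gamma},\ \frac{U_t}{4L\sigma\sqrt{mk}}\Big),$$

which lie in a space of dimension at most $d=es+mk$. We have $\Delta_t=\Theta z_t$ with $\|\Theta\|_F\le4L\sqrt d\,(h\Gamma+\sigma\|\hat K\|_F)$. Thus

$$\sum_t\|\Delta_t\|\le\frac2\mu hT\Gamma'\rho^s+\frac N{400}\big(h\Gamma+\sigma\|\hat K\|_F\big).$$

On the other hand, Lemma 3 and the count above give

$$\sum_t\|\Delta_t\|\ge\frac{q^lT}{24}\Big(\frac{\sigma\|\hat K\|_F}4-h\Gamma'\rho^l\Big).$$

Since $N\le2q^lT$, these inequalities and (5) imply

$$\sigma\|\hat K\|_F=\mathcal O\Big(h\Gamma'\Big(\rho^l+\frac{\varepsilon}{\mu q^l}\Big)\Big)=\mathcal O\Big(\frac{h\Gamma'\varepsilon^\gamma}{\mu}\Big).$$

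Finally, $h\le2\|\hat H\|/\sin\theta$. $\square$

**Remark 1.** The decay factor $\rho^\gamma=\rho/q^\gamma$ is smaller than both $1$ and $\rho/q$. The floor is reached after about $\rho^{-s}$ samples, compared with the earlier requirement $\rho^{-2s}+q^{-s}$.

### 3.3 Matching Lower Bounds for Convex Losses

In the examples, the adversary plants a copy of an old input, scaled by about $\rho^\ell$, in one sensor. The copy fails only with probability about $q^\ell$. The same sensor can cancel a disturbance of size $\rho^s$. Relying on it therefore costs $(\rho q)^\ell$ per sample and saves $\rho^s$. The estimator accepts this trade once $\ell\approx\gamma s$, and attributes the copy to the system.

In this subsection, $s$ is large, and implicit constants may depend on $p$ and $\rho$.

**Lemma 4.** Let $e=s$, $r=s+1$ and $m=1$. Every relation

$$y_t=\begin{bmatrix}w_{t-1}\\0\end{bmatrix}+\sum_{j=1}^sF_j\begin{bmatrix}w_{t-1-j}\\u_{t-1-j}\end{bmatrix}$$

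has a realization (1) with $n=(s+1)^2$, $x_0=0$, $D=0$ and

$$\psi\le1+\Big(\sum_j\rho^{-2j}\|F_j\|^2\Big)^{1/2}.$$

The matrices $B,C,E$ have norm at most $\sqrt2$ and do not depend on the $F_j$. The state $x_t$ contains $w_{t-1}$ and $u_{t-1}$.

**The relay.** Write $w_t=(a_t,b_t,g_{t,1},\dots,g_{t,s-2})$ and $v_t=u_{t-s}$. For $\ell\le s-2$, let

$$\kappa=\sqrt{2\ell\log(1/q)},\qquad\lambda=\rho^\ell/\kappa.$$

Both $\mathbb P(|v_t|>\kappa)$ and $\mathbb E[|v_t|\mathbf 1\{|v_t|>\kappa\}]$ are at most $q^\ell$.

The adversary designates some attack times as *relay times*. If $|v_t|\le\kappa$ and $t-1-j$ is the first relay time in $[t-1-\ell,\,t-2]$, it sets

$$g_{t-1-j,j}=\rho^{(\ell-j)/2}v_t/\kappa.$$

All other entries of $g$ are zero, so $\|g_t\|^2\le1/(1-\rho)$. The rule is causal: $v_t$ appears in the state at time $t-s+1\le t-1-\ell$, and past states show whether it has been sent. Buffering future values in this way is the idea of packetized predictive control (Quevedo and Nešić, 2011).

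Let $\chi_t$ indicate that the window has no relay time, and put $\tilde v_t=v_t\mathbf 1\{\chi_t=1\text{ or }|v_t|>\kappa\}$. Then

$$\sum_{j=1}^{\ell}\rho^{(\ell+j)/2}g_{t-1-j,j}=\lambda(v_t-\tilde v_t).\tag{6}$$

**The system.** Take $k=s+1$, so that $v_t$ is the last entry of $U_t$. With $\zeta_t=\rho^sb_{t-s-1}$, define

$$y_t=\begin{bmatrix}w_{t-1}+\zeta_t\mathbf e_1\\Y_t\end{bmatrix},\qquad Y_t=\zeta_t+\sum_{j=1}^{\ell}\rho^{(\ell+j)/2}g_{t-1-j,j}.\tag{7}$$

Here $G^*=0$. The matrices $CAE,\dots,CA^{s-1}E$ feed only the last sensor, so Assumption 3 holds with $\theta=\pi/2$ and $H^*=[I\ 0]$. Lemma 4 gives the remaining system bounds of Definition 1.

Every feasible pair can be parametrized by a vector $\mathbf h$ and a matrix $K'$ through

$$H=[I_e\ \ \mathbf h-\mathbf e_1],\qquad -JU_t=\lambda(\mathbf e_1-\mathbf h)v_t+K'U_t.$$

By (6), its residual is

$$Hy_t-JU_t=w_{t-1}+\lambda\tilde v_t(\mathbf e_1-\mathbf h)+\zeta_t\mathbf h+K'U_t.\tag{8}$$

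Let $K'_k$ be the last column of $K'$. Inspecting the last column of $J$ shows that

$$\|\mathbf h\|\le1/8\ \text{ and }\ \|K'_k\|\le\lambda/8\quad\Longrightarrow\quad\operatorname{err}(H,J)\ge\lambda/3.\tag{9}$$

Given $\varepsilon\in[\rho^s,1]$, we choose the least $\ell$ with $(\rho q)^\ell\le\varepsilon/s^2$. Then $\ell\to\infty$ as $s\to\infty$, and for large $s$,

$$\ell\le\gamma s+\mathcal O(\log s)\le s-2,\qquad\lambda q^\ell\le\varepsilon/s^2,\qquad\lambda\ge6s^{-3}\varepsilon^\gamma.\tag{10}$$

These bounds use $1\le\kappa\le\sqrt{2s}$ and $\rho^{\ell}\ge\rho(\varepsilon/s^2)^\gamma$.

**Theorem 2.** There is $s_0(p,\rho)$ with the following property. For all $s\ge s_0$, $k=s+1$ and $T\ge s^3$, there is a regular instance on which, with probability at least $p^2/2$, every solution of the constrained $\ell_2$-norm estimator satisfies

$$\operatorname{err}(\hat H,\hat J)\ge s^{-3}(\rho^s+1/T)^\gamma.$$

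*Proof.* Take $\varepsilon=\max\{\rho^s,1/T\}$ and put $\Delta_t=\zeta_t\mathbf h+K'U_t$. We apply the lemmas and Markov's inequality with constant failure probabilities whose sum is at most $p^2/2$. Then $L^2=\mathcal O(\log T)$, so $s^2L^3=o(T)$.

In each of two cases we define $w'$ so that (8) holds with $w'$ in place of $w$. We then show that, for all $(\mathbf h,K')$,

$$\Psi:=\sum_t\big(\|w'_{t-1}+\Delta_t\|-\|w'_{t-1}\|\big)=\Omega\Big(T\Big(\frac{\varepsilon\|\mathbf h\|}{\sqrt s}+\|K'\|_F\Big)\Big).\tag{11}$$

**Case 1 ($\varepsilon=\rho^s$).** Use (7) with $a_t=0$, $b_t=\xi_t$ and $w'=w$. Every attack time is a relay time.

Lemma 3 with $I=\{s+1\}$ gives $\sum_t\|\Delta_t\|=\Omega(T\|K'\|_F)$. We also have $\sum_t\zeta_t\ge pT\varepsilon/2$ by Chernoff's bound, and $\sum_t\|U_t\|=\mathcal O(T\sqrt s)$. Therefore

$$\frac{pT\varepsilon}2\|\mathbf h\|\le\sum_t\|\Delta_t\|+\sum_t\|K'U_t\|=\mathcal O(\sqrt s)\sum_t\|\Delta_t\|.$$

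So $\sum_t\|\Delta_t\|$ obeys the lower bound in (11). By (4) and Lemma 2(b), applied to $(b_{t-s-1},U_t)/(3L\sqrt k)$,

$$\Psi\ge\frac\mu2\sum_t\|\Delta_t\|-\mathcal O(s^{3/2}L^3)\big(\varepsilon\|\mathbf h\|+\|K'\|_F\big).$$

The last term is of lower order, which proves (11).

**Case 2 ($\varepsilon=1/T$).** Modify (7) by taking $\zeta_t=\rho b_{t-2}$ and deleting $\zeta_t\mathbf e_1$ from the upper block. This system is separable of every order.

Set $b_{s-2}=\xi_{s-2}$ and $a_{s-1}=\rho\xi_{s-1}$, and let all other $a_t,b_t$ vanish. Every attack time except $s-1$ is a relay time. Let $w'$ be $w$ with its first coordinate set to zero.

With probability $p^2$, we have $\xi_{s-2}=\xi_{s-1}=1$. Then $a_{t-1}=\zeta_t=\rho\mathbf 1\{t=s\}$, so (8) holds with $w'$. Since $w'_{s-1}=0$ and $\varsigma_s=-1$,

$$\Psi\ge\rho\|\mathbf h\|+\sum_t\varsigma_t\|K'U_t\|.$$

Lemma 2(b) and Lemma 3 with $I=\emptyset$ bound the sum below by $\Omega(T\|K'\|_F)$. This proves (11).

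In both cases $\mathbb E|\tilde v_t|\le q^{\ell-1}+q^\ell$, so $\sum_t|\tilde v_t|=\mathcal O(Tq^\ell)$. Comparing a minimizer with $(\mathbf h,K')=(0,0)$ in (8) gives

$$\Psi\le(2+\|\mathbf h\|)\,\lambda\sum_t|\tilde v_t|.$$

Together with (10) and (11), this yields $\|\mathbf h\|=\mathcal O(s^{-3/2})$ and $\|K'\|_F=\mathcal O(\lambda q^\ell)=o(\lambda)$. Now apply (9), (10) and $(\rho^s+1/T)^\gamma\le2\varepsilon^\gamma$. $\square$

To handle all convex losses, the adversary adds random decoys. They make the residual of the wrong model satisfy an exact conditional mean identity. Let

$$R_t=w_{t-1}+\lambda\tilde v_t\mathbf e_1,\qquad U_t^\circ=(u_t,\dots,u_{t-s+1}).$$

**Lemma 5.** Take $\varepsilon=\rho^s$ with $s$ large. For system (7), there is an adversary that obeys the relay rule and for which $\|w_t\|$ has conditional $\psi_2$-norm at most $c/\sqrt{1-\rho}$. For $t>s$, it has the following properties.

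(a) The pair $(y_t,U_t)$ is a fixed function of a sliding finite window of an i.i.d. sequence.

(b) $\mathbb E[Y_t\mid R_t,U_t^\circ]=\mathbb E[v_t\mid R_t,U_t^\circ]=0$.

(c) There is an event on which $\tilde v_t=v_t$ and $R_t=\lambda Q\mathbf e_1$ for a scalar $Q$. On this event, $(Q,U_t^\circ,v_t,b_{t-s-1})$ has an almost everywhere positive density on $\mathbb R\times\mathbb R^s\times[-\kappa,\kappa]\times\{0,\pm1\}$.

**Theorem 3.** There is $s_0(p,\rho)$ with the following property. Let $s\ge s_0$ and $k=s+1$. Let $\Phi:\mathbb R^s\to\mathbb R$ be convex, coercive and of at most polynomial growth. There is a regular instance with $e=s$ on which, almost surely, every sequence of solutions of (2) satisfies

$$\liminf_{T\to\infty}\operatorname{err}(\hat H_T,\hat J_T)\ge s^{-3}\rho^{\gamma s}.$$

One instance serves all such losses whose set of minimizers is $\{0\}$ or a Euclidean ball centered at $0$.

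*Proof.* The compact convex set $\arg\min\Phi$ has an extreme point $P_0$. For an orthogonal matrix $O$, replacing $(E,w_t)$ by $(EO^\top,Ow_t)$ preserves the trajectory and regularity. It maps feasible pairs to $(OH,OJ)$ and preserves their relative errors. We may therefore assume that $P_0\in\mathbb R\mathbf e_1$. No rotation is needed for the losses in the last sentence of the theorem.

Use the adversary of Lemma 5, and let $\mathcal L(\mathbf h,K')$ be the expected loss at a time $t>s$. Write $K'=[K^\circ\ K'_k]$. By (6) and (8), the residual is $P+P'$, where

$$P=R_t+K^\circ U_t^\circ,\qquad P'=(Y_t-\lambda v_t)\mathbf h+v_tK'_k.$$

Lemma 5(b) gives $\mathbb E[P'\mid P]=0$. Hence, for a measurable subgradient $\nabla\Phi$,

$$\mathcal L(\mathbf h,K')-\mathcal L(0,[K^\circ\ 0])=\mathbb E\big[\Phi(P+P')-\Phi(P)-\nabla\Phi(P)^\top P'\big].$$

The integrand is nonnegative. At any minimizer of $\mathcal L$, it must therefore vanish almost surely.

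On the event of Lemma 5(c), with $b=b_{t-s-1}$,

$$P=\lambda Q\mathbf e_1+K^\circ U_t^\circ,\qquad P'=\rho^sb\,\mathbf h+v_t(K'_k-\lambda\mathbf h).$$

Adding the identities at $(v_t,b)$ and $(-v_t,-b)$ gives

$$\Phi(P+P')+\Phi(P-P')=2\Phi(P).$$

This holds almost everywhere on the product set in (c), and so everywhere on it by continuity. Choose $U_t^\circ=0$ and $\lambda Q\mathbf e_1=P_0$. Then both $P_0\pm P'$ minimize $\Phi$, and extremality forces $P'=0$ for all $(v_t,b)$. Thus every minimizer of $\mathcal L$ has $\mathbf h=0$ and $K'_k=0$.

It remains to pass to samples. By (c), the part of (8) that is linear in $(\mathbf h,K')$ vanishes almost surely only at $(0,0)$. A coercive convex function grows at least linearly, so $\mathcal L$ is coercive.

By (a) and the strong law of large numbers, the objective of (2) divided by $T$ converges almost surely to $\mathcal L$ on a countable dense set. For finite convex functions, such convergence is uniform on compact sets (Rockafellar, 1970, Theorem 10.8). By convexity, the empirical minimizers then approach the compact set $\arg\min\mathcal L$. Equations (9) and (10) finish the proof. $\square$

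**Remark 2.** Theorem 3 concerns losses of the residual in (2). It does not cover estimators that use lagged observations or weight samples by their regressors.

### 3.4 Attack Detection at the Optimal Rate

We now go below the floor. The estimator combines ellipsoidal identification under bounded noise (Fogel and Huang, 1982), the online Newton potential (Hazan et al., 2007), and abstention on unfamiliar regressors (Strehl and Littman, 2007). Normalized regressors and sign updates were used against randomly timed corruption by Diakonikolas et al. (2021) and Jeong et al. (2024), respectively.

Let $H_0=(CE)^+$ and $\Pi=I-CEH_0$. The vector $z_t=(\Pi y_t,U_t)$ is observed, and it is predictable because $\Pi CE=0$. Since $H^*\Pi=H^*-H_0$,

$$H_0y_t=\Theta^*z_t+w_{t-1}+H^*\omega_t^{(s)},\qquad\Theta^*=[-H^*\ \ H^*G^*].\tag{12}$$

The estimator is given $p$ and prior bounds

$$\tau\ge L\Gamma\|H^*\|\rho^s,\qquad\bar\Theta\ge\|\Theta^*\|_F,\qquad Z\ge L\big(\Gamma+2\sigma\sqrt{mk}(1+\|G^*\|)\big).\tag{13}$$

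Set

$$\Lambda=(r+mk)\log\big(1+4T\bar\Theta^2Z^2/\tau^2\big)+\log(4/\delta),\qquad\alpha=\frac{\mu}{30\Lambda}.$$

**Stage 1.** Start from $\Theta=0$ and $S=I/(4\bar\Theta^2)$. For each $t\in\mathcal T$ in order, compute

$$\hat w_{t-1}=H_0y_t-\Theta z_t,\qquad W_t=(z_t^\top S^{-1}z_t)^{1/2}.$$

If $W_t\le\tau/\alpha$, call $t$ *certified* and change nothing. Otherwise, with the convention $0/0=0$, update

$$\Theta\leftarrow\Theta+\alpha\frac{\hat w_{t-1}}{\|\hat w_{t-1}\|}\frac{z_t^\top S^{-1}}{W_t},\qquad\text{then}\qquad S\leftarrow S+\alpha\mu\frac{z_tz_t^\top}{W_t^2}.$$

**Stage 2.** Let $\mathcal T_f$ contain those $t$ for which every $t'\in\{t-s+1,\dots,t\}$ is certified and has $\|\hat w_{t'-1}\|\le2\tau/\alpha$. Output a solution of the second-order cone program

$$\hat G\in\arg\min_G\ \max_{t\in\mathcal T_f}\|y_t-GU_t\|.$$

**Lemma 6.** With probability at least $1-\delta/2$, (3) holds, at most $60\Lambda^2/\mu^2$ times are uncertified, and every certified time satisfies $\|\hat w_{t-1}-w_{t-1}\|\le2\tau/\alpha$.

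**Theorem 4.** Suppose that (13) holds and

$$T\ge c\,q^{-s}\big(s\Lambda^2/\mu^2+k(mk+L^2)\big).$$

With probability at least $1-\delta$,

$$\|\hat G-G^*\|_F\le\frac8\sigma\Big(L\Gamma\rho^s+\frac{120\,\psi\|C\|\|E\|\Lambda\tau}{(1-\rho)\mu}\Big).$$

*Proof.* Work on the events of Lemmas 3 and 6. For $t\in\mathcal T_f$, each of $w_{t-1},\dots,w_{t-s}$ has norm at most $4\tau/\alpha$. Hence

$$\|y_t-G^*U_t\|\le\tau':=L\Gamma\rho^s+\frac{4\psi\|C\|\|E\|\tau}{(1-\rho)\alpha}.$$

Optimality gives $\|(\hat G-G^*)U_t\|\le2\tau'$ throughout $\mathcal T_f$.

A time in $\mathcal C_s$ is excluded from $\mathcal T_f$ only if its window starts before $\mathcal T$ or contains an uncertified time. The number of exclusions is thus at most $s(1+60\Lambda^2/\mu^2)<q^sT/12$. By Lemma 3, some $t\in\mathcal T_f$ has $\|(\hat G-G^*)U_t\|\ge\sigma\|\hat G-G^*\|_F/4$. Therefore $\|\hat G-G^*\|_F\le8\tau'/\sigma$. $\square$

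When $\tau$ is within a polynomial factor of its lower bound in (13), this error is $\rho^s$ up to polynomial factors. The factor $q^{-s}$ in the sample size is necessary.

**Theorem 5.** There is $s_0(p,\rho)$ with the following property. Let $s\ge s_0$, $k\ge s+1$ and $T+k\le q^{-s}/16$. For every estimator of a feasible pair, there is a regular instance, separable of every order, on which

$$\mathbb P\big(\operatorname{err}(\hat H,\hat J)\ge s^{-2}\rho^s\big)\ge1/4.$$

The same holds for $\|\hat G-G^*\|_F$ and every estimator $\hat G$.

*Proof.* Use the relay with $\ell=s-2$ at every attack time, and set $a_t=b_t=0$. For $\mathbf c\in\{\pm s^{-1/2}\}^s\times\{\pm1\}$, consider

$$y_t=\begin{bmatrix}w_{t-1}\\0\end{bmatrix}+\rho\,\mathbf c\Big(\lambda u_{t-s}-\sum_{j=1}^{\ell}\rho^{(\ell+j)/2}g_{t-1-j,j}\Big).$$

Every $CA^jE$ with $j\ge1$ has image in $\mathbb R\mathbf c$, which makes angle $\pi/4$ with $\operatorname{Im}(CE)$. By Lemma 4, these instances are regular and share $C$ and $E$. The only nonzero column of $G^*$ is $\rho\lambda\mathbf c$.

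Couple the instances through the same inputs and attack times. By (6), the term in parentheses is $\lambda\tilde v_t$. It is nonzero with probability at most $2q^{s-2}\le8q^s$. With probability at least $1/2$, the observed data are therefore identical for all $\mathbf c$.

On this event, choose a column $i$ of $\hat H$ with norm at least $\|\hat H\|/\sqrt{s+1}$. Flipping the sign of $\mathbf c_i$ moves $\hat HG^*$ by at least $2\rho\lambda\|\hat H\|/(s+1)$. So at least half of the vectors $\mathbf c$ give relative error at least $\rho\lambda/(s+1)\ge s^{-2}\rho^s$. Averaging over $\mathbf c$ proves the first claim. The second follows from $\operatorname{err}(H_0,H_0\hat G)\le\|\hat G-G^*\|_F$. $\square$

**Corollary 1.** Fix $x\in(0,1)$ and $0<\delta<p^2/2$. Let $k=s+1$, $T=\lceil q^{-xs}\rceil$ and $s\to\infty$. Consider the smallest relative error that can be guaranteed with probability $1-\delta$ on all regular instances.

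- For the constrained $\ell_2$-norm estimator, it is $(\rho^s+1/T)^{\gamma+o(1)}$.
- Over all estimators, it is $T^{-\gamma/(1-\gamma)+o(1)}$. The same rate holds for estimating $G^*$ in Frobenius norm.

*Proof.* On regular instances, all prefactors above are polynomial in $s$. The first claim follows from Theorems 1 and 2.

Separability of order $s$ implies that of every smaller order. Apply Theorem 4 at order $xs-\mathcal O(\log s)$, with the prior bounds supplied by Definition 1. Apply Theorem 5 at order $xs+\mathcal O(1)$, noting that its instances remain regular at order $s$. Both give $\rho^{xs+o(s)}$, and $\log\rho/\log q=\gamma/(1-\gamma)$. $\square$

**Remark 3 (Choosing the threshold).** Kim and Lavaei (2026a) ask how to trade the purity of the filtered data against its size. In the regime of Corollary 1, our procedure attains the optimal exponent with a window of length $l\approx\log T/\log(1/q)$ and a threshold $\rho^l$, up to polynomial factors. We prove this for the two stages above, not for their least-squares second stage.

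## 4. Numerical Illustration

The table evaluates the exponents and involves no simulation. Its first two rows use the parameters of the experiments of Kim and Lavaei (2026a). Each entry lists the decay factor per unit of $s$, followed by the exponent of $1/T$ when $s$ is large enough not to limit the accuracy.

| $(\rho,p)$ | Earlier bound | $\ell_2$-norm estimator, worst case | Theorem 4 |
|---|---|---|---|
| $(0.5,\,0.1)$ | 0.556; 0.42 | 0.548; 0.87 | 0.5; 6.58 |
| $(0.5,\,0.3)$ | 0.714; 0.24 | 0.633; 0.66 | 0.5; 1.94 |
| $(0.9,\,0.3)$ | no decay | 0.976; 0.23 | 0.9; 0.30 |

## 5. Conclusion

Behind a full-rank filter that is separable of order $s$, the constrained $\ell_2$-norm estimator has worst-case error $(\rho^s+1/T)^\gamma$ for every $0<p<0.5$, up to polynomial factors and after a polynomial burn-in. Another coercive convex loss of polynomial growth cannot lower its floor. Given prior norm bounds, recursive detection reaches $\rho^s$ with an essentially optimal number of samples. Our lower bounds let the number of attack channels grow with $s$. We have not determined the rates for a fixed number of channels, or the minimax rate when $T$ exceeds $(1-p)^{-s}$.

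## References

- Chen, S., Koehler, F., Moitra, A., and Yau, M. (2021). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*. arXiv:2010.04157.
- Diakonikolas, I., Park, J., and Tzamos, C. (2021). ReLU regression with Massart noise. arXiv:2109.04623.
- Fogel, E. and Huang, Y.F. (1982). On the value of information in system identification: Bounded noise case. *Automatica*, 18.
- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69.
- Jeong, H., Needell, D., and Rebrova, E. (2024). Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204.
- Kim, J., Fang, Y., and Lavaei, J. (2026). On the sharp input-output analysis of nonlinear systems under adversarial attacks. *ICML*. arXiv:2505.11688.
- Kim, J. and Lavaei, J. (2025a). System identification from partial observations under adversarial attacks. arXiv:2504.00244.
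- Kim, J. and Lavaei, J. (2025b). Bridging batch and streaming estimations to system identification under adversarial attacks. arXiv:2509.15794.
- Kim, J. and Lavaei, J. (2026a). Defense filters for robust learning of partially observed dynamical systems. arXiv:2610.21935.
- Kim, J. and Lavaei, J. (2026b). System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288.
- Oymak, S. and Ozay, N. (2022). Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis. *IEEE Trans. Automatic Control*, 67.
- Quevedo, D.E. and Nešić, D. (2011). Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts. *IEEE Trans. Automatic Control*, 56.
- Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.
- Sarkar, T., Rakhlin, A., and Dahleh, M.A. (2021). Finite time LTI system identification. *JMLR*, 22.
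- Strehl, A.L. and Littman, M.L. (2007). Online linear regression and its application to model-based reinforcement learning. *NIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs in Section 2

### A.1 Proof of Lemma 1

By convexity of the exponential, $\|x_0\|$, $\|w_t\|$, $\|u_t\|$ and $\|U_t\|$ have $\psi_2$-norms at most $\eta\sqrt n$, $\eta\sqrt e$, $2\sigma\sqrt m$ and $2\sigma\sqrt{mk}$, respectively. Let $M=\Gamma/(3\psi^2\|C\|)$. Unrolling (1) bounds the $\psi_2$-norm of $\|x_t\|$ by $2\psi M$. Moreover,

$$\omega_t^{(l)}=\sum_{l<j<k}CA^{j-1}Ew_{t-j}+CA^{k-1}x_{t-k+1}.$$

The $\psi_2$-norms of the Euclidean norms of these terms sum to at most $(\psi+2\psi^2)\|C\|M\rho^l$. This is at most $\Gamma\rho^l$ because $\psi\ge1$. Each of the $4T$ inequalities in (3) fails with probability at most $2\exp(-L^2)$, and a union bound finishes the proof. $\square$

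## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 2

Condition on the information that defines predictability at time $t$. Then $\varsigma_t\in\{\pm1\}$ has mean $\mu$, and Hoeffding's lemma gives

$$\mathbb E\exp\big(\mu X_t(\mu-\varsigma_t)\big)\le\exp(\mu^2X_t^2/2)\le\exp(\mu^2X_t/2).$$

Thus $\exp\big(\mu\sum_{t\le t'}(\mu/2-\varsigma_t)X_t\big)$ is a supermartingale in $t'$. Ville's maximal inequality proves (a).

For (b), replace $z_t$ by $z_t\mathbf 1\{\|z_t\|\le1\}$. Take a $1/T$-net of the unit sphere with at most $(3T)^d$ points. Apply (a) to $X_t=|v^\top z_t|$ for each net point $v$, with $\delta/(3T)^d$ in place of $\delta$. Moving to the nearest net point changes the sum by at most $3/2$. By homogeneity, all $v$ satisfy

$$\sum_t(\mu/2-\varsigma_t)|v^\top z_t|\le\mathcal O(dL^2/\mu)\|v\|.$$

Set $v=\Theta^\top\mathbf g$ and average over a standard Gaussian vector $\mathbf g$. The claim follows from $\mathbb E|\mathbf g^\top\Theta z|=\sqrt{2/\pi}\,\|\Theta z\|$ and $\mathbb E\|\Theta^\top\mathbf g\|\le\|\Theta\|_F$. $\square$

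### B.2 Proof of Lemma 3

Split $\mathcal T$ into residue classes modulo $k$. Within a class, the events $t\in\mathcal C_I$ and the vectors $U_t$ are all independent. By Chernoff's bound, except with probability $\delta/8$, each class has at least $q^lT/(4k)$ elements of $\mathcal C_I$.

We use the Vapnik–Chervonenkis inequality (Vershynin, 2018, Section 8.3, together with bounded differences). For $n_0$ i.i.d. samples and a class of VC dimension $d_0$, with probability $1-\delta'$ all empirical frequencies are within $\mathcal O\big(\sqrt{(d_0+\log(1/\delta'))/n_0}\big)$ of their probabilities.

The sets $\{U:|v^\top U|\ge\sigma\|v\|/2\}$ have probability above $0.6$. They are unions of two halfspaces, so their VC dimension is $\mathcal O(mk)$. Apply the inequality in each residue class with $\delta'=\delta/(8k)$. Then every such set contains $U_t$ for at least half of the $t\in\mathcal C_I$.

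If $K_i$ are the rows of $K$, then

$$\min\{\|KU_t\|^2,\ \sigma^2\|K\|_F^2/4\}\ge\sum_i\min\{(K_iU_t)^2,\ \sigma^2\|K_i\|^2/4\}.$$

The left side therefore averages at least $\sigma^2\|K\|_F^2/8$ over $\mathcal C_I$. The fraction $f$ of times with $\|KU_t\|\ge\sigma\|K\|_F/4$ must satisfy $f/4+(1-f)/16\ge1/8$, so $f\ge1/3$. Since $|\mathcal C_I|\ge q^lT/4$, the claim follows. $\square$

### B.3 Proof of Lemma 4

Let the state consist of the blocks $\rho^{j-1}(w_{t-j},u_{t-j})$ for $1\le j\le s$, followed by $y_t$. Let $\mathcal S$ be the block shift, and let $F=[F_1\ \ \rho^{-1}F_2\ \cdots\ \rho^{1-s}F_s]$. Then

$$A=\begin{bmatrix}\rho\mathcal S&0\\F&0\end{bmatrix},\qquad A^t=\begin{bmatrix}\rho^t\mathcal S^t&0\\\rho^{t-1}F\mathcal S^{t-1}&0\end{bmatrix}\quad(t\ge1).$$

Hence $\|A^t\|\le(1+\|F\|/\rho)\rho^t$, which gives the bound on $\psi$. The matrix $B$ writes $u_t$ into the first block. The matrix $E$ writes $w_t$ into the first and last blocks, and $C$ reads the last block. $\square$

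### B.4 Proof of Lemma 5

**Construction.** Let $p_0=p/\ell$ and $p_1=p-p_0$. Using fresh randomness, the adversary gives each attack a type. Each time is thus independently idle, of type 0 or of type 1, with probabilities $q$, $p_0$ and $p_1$.

The type-1 times are the relay times. At these, $b_t$ is a fresh uniform sign, and otherwise $b_t=0$. In particular, past relay times can be read from past states. For $t>s$,

$$\bar\chi:=\mathbb E\chi_t=(q+p/\ell)^\ell\le3q^\ell.$$

Abbreviate $v=v_t$, $b=b_{t-s-1}$, $\chi=\chi_t$ and $\mathcal A=\{|v|\le\kappa\}$. Let $\varphi$ be the standard normal density. With the constants computed for $v\sim\mathcal N(0,1)$, define

$$\beta=\frac{p_1\mathbb P(\mathcal A)\rho^s}{2\lambda},\qquad\vartheta=\frac{(1-\chi)b}2-\frac{\beta\operatorname{sgn}(v)}{\mathbb E[|v|\mathbf 1_{\mathcal A}]}.$$

By (10), $\beta\le\kappa\rho^{s-\ell}\to0$, so $|\vartheta|\le3/4$ for large $s$. Also by (10),

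$$p_0\beta\ge\frac{p^2\rho^s}{8\ell\lambda}\ge\frac{p^2s\,q^\ell}8\ge4q^\ell.$$

Consequently, each of the following functions on $(0,\infty)$ has integral at most one:

$$f_1(x)=\frac{2x\varphi(x)}\beta\mathbf 1_{x>\kappa},\qquad f_0(x)=\frac{2x\varphi(x)}{p_0\beta}\big((q+p_0)\mathbf 1_{x>\kappa}+q\bar\chi\,\mathbf 1_{x\le\kappa}\big).$$

Suppose that time $t-1$ has type $i$. The adversary draws $X\ge0$ with density $f_i$, placing the remaining mass at zero. Independently of $X$, it draws a sign $\iota$ with conditional mean $\vartheta$. It sets

$$a_{t-1}=\lambda(\iota X-\chi v)\mathbf 1_{\mathcal A}.$$

All quantities used are available at time $t-1$.

For $x\ge\kappa$, we have $\mathbb P(X>x)\le\exp(-(x^2-\kappa^2)/2)$, so $\|X\|_{\psi_2}\le c\kappa$. Since $|a_{t-1}|\le\lambda(X+\kappa)$ and $\lambda\kappa\le1$, the claimed bound on $\|w_t\|$ follows. Property (a) is immediate from the construction.

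**The conditional means.** Write $R_t=(\lambda Q,b_{t-1},g_{t-1})$. If $t-1$ is idle, then $Q=\tilde v_t$. Otherwise, $Q=\iota X$ on $\mathcal A$ and $Q=v$ off $\mathcal A$.

Let $\mathcal H$ be generated by $U_t^\circ$, $b_{t-1}$ and the types of the times $t-1-\ell,\dots,t-1$. Both $\chi$ and $g_{t-1}$ are $\mathcal H$-measurable. The variables $v$ and $b$ are symmetric, and are independent of each other and of $\mathcal H$. Since $Y_t=\lambda(1-\chi)v\mathbf 1_{\mathcal A}+\rho^sb$ and $\mathbb Eb^2=p_1$,

$$\mathbb E[\mathbf 1_{\mathcal A}\vartheta v\mid\mathcal H]=-\beta,\qquad\mathbb E[\mathbf 1_{\mathcal A}\vartheta Y_t\mid\mathcal H]=(1-\chi)\Big(\frac{p_1\mathbb P(\mathcal A)\rho^s}2-\beta\lambda\Big)=0.\tag{14}$$

Let $\Xi$ be a bounded measurable function with even part $\Xi_{\rm e}$ and odd part $\Xi_{\rm o}$. We claim that

$$\mathbb E[Y_t\Xi(Q)\mid\mathcal H]=0,\qquad\mathbb E[v\,\Xi(Q)\mid\mathcal H]=\int_0^\infty\Xi_{\rm o}(x)\mathcal D(x)\,dx,\tag{15}$$

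where

$$\mathcal D(x)=\begin{cases}2x\varphi(x)(\mathbf 1_{x>\kappa}+\chi\mathbf 1_{x\le\kappa})&\text{if }t-1\text{ is idle},\\[2pt]2x\varphi(x)\mathbf 1_{x>\kappa}-\beta f_i(x)&\text{if }t-1\text{ has type }i.\end{cases}$$

There are three contributions to check.

- At an idle time, $b$ is independent of $Q$. The other term of $Y_t$ is centered and is nonzero only where $Q=0$. The formula for $v$ follows by direct integration.
- At an attack time, off $\mathcal A$, we have $Y_t=\rho^sb$ and $Q=v$. This contributes zero for $Y_t$, and the first term of $\mathcal D$ for $v$.
- At an attack time, on $\mathcal A$, averaging $\Xi(\iota X)$ over $(\iota,X)$ gives $\mathbb E\Xi_{\rm e}(X)+\vartheta\,\mathbb E\Xi_{\rm o}(X)$. The even part contributes zero by symmetry, and (14) evaluates the odd part.

This proves (15). If $t-1$ has type 1, then $\mathcal D=0$ and the other coordinates of $R_t$ are $\mathcal H$-measurable. At the remaining times, those coordinates vanish. The type and $\chi$ are independent of each other and of $U_t^\circ$. Averaging $\mathcal D$ over the remaining times therefore gives

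$$2qx\varphi(x)\big(\mathbf 1_{x>\kappa}+\bar\chi\mathbf 1_{x\le\kappa}\big)+p_0\big(2x\varphi(x)\mathbf 1_{x>\kappa}-\beta f_0(x)\big)=0.$$

Thus $Y_t$ and $v$ are orthogonal to every bounded function of $(R_t,U_t^\circ)$, which is (b).

For (c), take the event that $t-1$ has type 0, $\chi=1$, $|v|\le\kappa$ and $X>0$. The density is positive because $f_0>0$ on $(0,\infty)$ and $|\vartheta|\le3/4$. $\square$

### B.5 Proof of Lemma 6

On (3), we have $\|z_t\|\le Z$ and $\|H^*\omega_t^{(s)}\|\le\tau$. Each update multiplies $\det S$ by $1+\alpha\mu$ and adds a matrix of norm at most $Z^2/\tau^2$ to $S$. The number $n_u$ of updates therefore satisfies

$$n_u\le\frac{2(r+mk)}{\alpha\mu}\log\Big(1+\frac{4T\bar\Theta^2Z^2}{\tau^2}\Big)\le\frac{60\Lambda^2}{\mu^2}.\tag{16}$$

Let $V=\operatorname{tr}\big((\Theta^*-\Theta)S(\Theta^*-\Theta)^\top\big)$, which starts at a value at most $1/4$. At an update time, put

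$$\nu=(\Theta^*-\Theta)z_t/W_t,\qquad\mathbf g=\hat w_{t-1}/\|\hat w_{t-1}\|.$$

Cauchy–Schwarz gives $\|\nu\|^2\le V$. Expanding the update shows that the new value $V'$ satisfies

$$V'-V=-2\alpha(1+\alpha\mu)\mathbf g^\top\nu+\alpha^2(1+\alpha\mu)\|\mathbf g\|^2+\alpha\mu\|\nu\|^2.$$

If $\xi_{t-1}=0$, then (12) gives $\|\hat w_{t-1}/W_t-\nu\|\le\tau/W_t\le\alpha$, so $\mathbf g^\top\nu\ge\|\nu\|-2\alpha$. In every case, $\mathbf g^\top\nu\ge-\|\nu\|$. Whenever $V\le1$, it follows that

$$V'-V\le2\alpha(1+\alpha\mu)(\mu/2-\varsigma_t)\|\nu\|+10\alpha^2.$$

Apply Lemma 2(a) with $X_t=\|\nu\|$ at update times where $V\le1$, and $X_t=0$ otherwise. This sequence is predictable. If $V\le1$ has held so far, then by (16) its next value is at most

$$\frac14+\frac{4\alpha}\mu\log\frac4\delta+10\alpha^2n_u\le\frac14+\frac{20\alpha\Lambda}\mu<1.$$

By induction, $V\le1$ at all times. At a certified time, (12) now gives

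$$\|\hat w_{t-1}-w_{t-1}\|\le W_t\sqrt V+\tau\le2\tau/\alpha.\qquad\square$$
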